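\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\loss}{loss}
\newcommand{\CCC}{\mathcal C}

\title{A Short Proof That the Max-Loss Core Can Be Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredereck, Deltl, Kellerhals, and Peters showed that in non-centroid clustering with $k\ge3$ clusters and the max-loss objective, the $\alpha$-core can be empty for all $\alpha<2^{1/5}$. We give a short proof that handles all $k\geq 3$ at once. It replaces their nested case analysis by one observation about the last agent of each cluster in a fixed order. The same argument gives the bound $2^{1/5}>1.148$ in the Euclidean plane, where the previous bound was $1.138$ and was verified by computer.
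\end{abstract}

\section{Introduction}

In non-centroid clustering, $n$ agents in a metric space are divided into $k$ clusters, and each agent judges its cluster by the distances to the other members. Under the \emph{max-loss objective}, only the largest of these distances counts. Building on proportional fairness for centroid clustering \citep{CFLM19}, \citet{CMS24} introduced the \emph{$\alpha$-core} for this model. It consists of the clusterings from which no $n/k$ or more agents can break away so that all of them improve by a factor greater than $\alpha$. They proved that the $2$-core is never empty under the max-loss objective and left the exact case open.

\begin{question}[\citealp{CMS24}]
Does every max-loss instance have a nonempty $1$-core?
\end{question}

\citet{BDKP25} showed that the answer is no. We reprove their theorem in the following form. Their statement, which asks for some multiple $n\ge9$ of $k$, follows by taking $n=3k$.

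\begin{theorem}[\citealp{BDKP25}]\label{thm:main}
Let $k\ge3$ and let $n\ge3k$ be a multiple of $k$. There is a metric space on $n$ agents in which, for every $\alpha<2^{1/5}$, no $k$-clustering belongs to the $\alpha$-core under the max-loss objective.
\end{theorem}

The original proof is the only earlier one we know. It uses three groups of co-located agents and four single agents. It asks whether some cluster mixes the groups, follows the single agents through about a dozen subcases, and then passes from $k=3$ to larger $k$.

Our instance is a modification of theirs. We keep their group sizes, the seven edge lengths of their gadget, their five coalitions, and their padding for $k>3$; our $P_0,\dots,P_6$ correspond to their $a,G_1,c,G_3,b,G_2,w$. The idea of spoiling one cluster with an unwanted agent also appears in the lower bounds of \citet{CMS24} for other losses, and in the roommates example of \citet{GS62}. What is new is to order the agents and to choose the remaining distances so that, with two exceptions, the distance between two groups depends only on the later one. Stability then restricts where each cluster can end in this order. This identifies all $k$ clusters, without any need to track how groups are split or mixed.

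For the Euclidean plane, \citet{BDKP25} obtained the bound $1.138$ for $k=3$ and $n=9$ by checking all clusterings with a computer. Our argument uses few enough inequalities that it can be carried out in the plane, by hand and with no loss in the constant.

\begin{theorem}\label{thm:plane}
The space in Theorem~\ref{thm:main} can be chosen to be two-dimensional Euclidean.
\end{theorem}

Appendix~\ref{app:plane} gives the points. It is not needed for Theorem~\ref{thm:main}.

\paragraph{Notation.}
The set $N$ of $n$ agents carries a metric $d$. As in the earlier work, distinct agents may be at distance $0$. For sets $X,Y\subseteq N$, we write $d(X,Y)$ for the least distance between them. A \emph{$k$-clustering} $\CCC$ partitions $N$ into $k$ clusters. The loss of an agent $i$ in a set $S\ni i$ is $\loss_i(S)=\max_{y\in S}d(i,y)$, and $\loss_i(\CCC)$ is its loss in its own cluster. Given $\alpha\ge1$, an agent $i\in S$ \emph{gains} in $S$ if $\alpha\loss_i(S)<\loss_i(\CCC)$. A coalition $S$ \emph{blocks} if $|S|\ge n/k$ and all its members gain. The \emph{$\alpha$-core} is the set of $k$-clusterings that no coalition blocks.

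\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $q=n/k\ge3$ and $r=2^{1/5}$. Divide the $kq$ agents into groups $P_0,\dots,P_{k+3}$ of the following sizes (the last column is absent if $k=3$).
\[
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7,\dots,k+3\\\hline
|P_j|&1&q-1&1&q-1&1&q-2&1&q\text{ each}
\end{array}
\]
Agents of the same group are at distance $0$. For $i<j$, let
\[
d(P_i,P_j)=r^{j},\qquad\text{except that}\qquad d(P_0,P_4)=d(P_0,P_5)=1;
\]
see Figure~\ref{fig:instance}. The triangle inequality holds for any three groups. If all three lie in $L=P_0\cup\dots\cup P_5$, their distances are in $[1,2]$, and otherwise the two largest distances are equal.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={font=\small},
 grp/.style={circle,draw,thick,minimum size=8mm,inner sep=0pt}]
\foreach \j in {0,...,6}{\node[grp] (P\j) at (2*\j,0) {$P_{\j}$};}
\draw (P0) -- node[below] {$r$} (P1);
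\foreach \i/\j in {1/2,2/3,3/4,4/5,5/6}{\draw (P\i) -- node[below] {$r^{\j}$} (P\j);}
\draw[dashed] (P0) to[bend left=22] node[fill=white,inner sep=2pt] {$1$} (P4);
\draw[dashed] (P0) to[bend left=32] node[fill=white,inner sep=2pt] {$1$} (P5);
\end{tikzpicture}
\caption{The instance for $k=3$. Apart from the two dashed pairs, $P_j$ is at distance $r^j$ from every group to its left.}
\label{fig:instance}
\end{figure}

Suppose that $\CCC$ is in the $\alpha$-core for some $\alpha<r$. The \emph{height} of a cluster is the largest $j$ such that the cluster meets $P_j$.

\begin{claim}
For each $j\in\{2,3,4\}$, some cluster has height $j-1$ or $j$.
\end{claim}

\begin{proof}
Otherwise each of the $q$ agents of $P_{j-1}\cup P_j$ is in a cluster of height greater than $j$, and so has loss at least $r^{j+1}$. In $P_{j-1}\cup P_j$ each has loss $r^j$, so this coalition blocks.
\end{proof}

Hence there is a cluster $A$ of height $1$ or $2$ and a cluster $B$ of height $3$ or $4$. Moreover, each $P_j$ with $j\ge7$ contains a cluster, since otherwise all its members have positive loss and $P_j$ blocks. These $k-1$ clusters have different heights, and none of them meets $P_5\cup P_6$. So the one remaining cluster $W$ contains $P_5\cup P_6$, and $L\subseteq A\cup B\cup W$. The agents of $W\cap L$ have loss at least $r^6$, while $L$ has diameter $r^5$. Therefore
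\begin{equation}\label{eq:gain}
\text{in any coalition $S\subseteq L$, all agents of $S\cap W$ gain.}
\end{equation}
It remains to look at $B$.

\begin{itemize}
\item \emph{$B$ misses $P_3$.} Then $P_3\cup P_5\subseteq W$. This set has $2q-3\ge q$ agents and blocks by \eqref{eq:gain}.

\item \emph{$B$ meets $P_3$ but not $P_4$.} Then $P_4\cup P_5\subseteq W$. Each of $A,B,W$ meets $P_1\cup P_2\cup P_3\cup P_6$, so the agent of $P_0$ has loss at least $r$. Among the $q$ agents of $P_0\cup P_4\cup P_5$ its loss is $1$, and the others gain by \eqref{eq:gain}. So this coalition blocks.

\item \emph{$B$ meets $P_3$ and $P_4$.} Then no cluster has height $3$, so $A$ has height $2$ by the claim for $j=3$. Now $A,B,W$ meet $P_2,P_3,P_6$, respectively, so all $q$ agents of $P_0\cup P_1$ have loss at least $r^2$. In $P_0\cup P_1$ each has loss $r$, so this coalition blocks.
\end{itemize}
Each possibility contradicts the choice of $\CCC$. \qed

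\section{Outlook}

The least $\alpha$ for which the $\alpha$-core is always nonempty lies between $2^{1/5}$ and $2$. By Theorem~\ref{thm:plane}, the same is true in the plane, whereas on the line the core is never empty \citep{CMS24}. The exponent $1/5$ arises because a single factor $2$, the most that the triangle inequality allows between the losses within $P_0\cup P_4\cup P_5$, is spread over a cycle of five coalitions. Can a cycle containing several coalitions with unequal losses give a larger bound? Our argument also needs two clusters besides $W$, and we do not know whether the core can be empty for $k=2$.

\begin{thebibliography}{9}

\bibitem[Bredereck et~al.(2025)]{BDKP25}
R.~Bredereck, E.~Deltl, L.~Kellerhals, and J.~Peters.
\newblock The core in max-loss non-centroid clustering can be empty.
\newblock arXiv:2511.19107, 2025.

\bibitem[Caragiannis et~al.(2024)]{CMS24}
I.~Caragiannis, E.~Micha, and N.~Shah.
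\newblock Proportional fairness in non-centroid clustering.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2024. arXiv:2410.23273.

\bibitem[Chen et~al.(2019)]{CFLM19}
X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
\newblock Proportionally fair clustering.
\newblock In \emph{Proceedings of the 36th International Conference on Machine Learning (ICML)}, 2019. arXiv:1905.03674.

\bibitem[Gale and Shapley(1962)]{GS62}
D.~Gale and L.~S. Shapley.
\newblock College admissions and the stability of marriage.
\newblock \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\end{thebibliography}

\appendix

\section{Points for Theorem~\ref{thm:plane}}\label{app:plane}

Keep the groups of co-located agents from Section~\ref{sec:proof}, and let $\Delta$ be the diameter of $L$. The argument there works for any metric with the following properties.
\begin{enumerate}
\item[(a)] $d(P_{j-1},P_j)=r^j$ for $1\le j\le4$, and $d(P_0,P_4)=d(P_0,P_5)=1$.
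\item[(b)] $d(P_{j-1}\cup P_j,\,P_h)\ge r^{j+1}$ for $2\le j<h\le5$.
\item[(c)] $d(P_0\cup P_1,\,P_2\cup P_3)\ge r^2$.
\item[(d)] Each $P_h$ with $h\ge6$ is at distance at least $r\Delta$ from every other group.
\end{enumerate}
Indeed, (a) gives $r\Delta\ge r^5$, so the claim follows from (a), (b), and (d). The clusters $A,B,W$ are found as before, and \eqref{eq:gain} follows from (d), with $r\Delta$ and $\Delta$ in place of $r^6$ and $r^5$. The distances used in the three final cases are covered by (a), (c), and (d).

To realize these properties in the plane, put
\[
x=1+\sqrt{r^8-r^2}\approx2.308,\qquad
u=\frac{x^2+r^4-r^6}{2x}\approx1.034,\qquad
v=\sqrt{r^4-u^2}\approx0.820,
\]
and place all agents of $P_j$ at the point $p_j$, where
\begin{align*}
p_0&=(0,0), & p_1&=(0,r), & p_2&=(u,r+v), & p_3&=(x,r),\\
p_4&=(1,0), & p_5&=(-1,0), & p_h&=(10h,0)\quad(h\ge6).
\end{align*}
In (a), the distances from $p_0$ are immediate, and the other three are given by
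\begin{align*}
\|p_2-p_1\|^2&=u^2+v^2=r^4,\\
\|p_3-p_2\|^2&=x^2-2xu+r^4=r^6,\\
\|p_4-p_3\|^2&=(x-1)^2+r^2=r^8.
\end{align*}
Properties (b) and (c) follow from (a), from $\|p_4-p_5\|=2=r^5$, and from these bounds on the remaining pairs.
\begin{itemize}
\item The distance from $p_3$ to each of $p_0,p_1,p_5$ is at least $x>2=r^5$, by the first coordinate.
\item The distance from $p_2$ to each of $p_0,p_4,p_5$ is at least $r+v>1.9>r^4$, by the second coordinate.
\item The distance from $p_1$ to each of $p_4,p_5$ is $\sqrt{1+r^2}\ge\sqrt{2r}=r^3$.
\end{itemize}
Finally, $p_0,\dots,p_5$ lie within distance $3$ of the origin, so $r\Delta<7$, while each $p_h$ with $h\ge6$ is at distance at least $10$ from all other points. This gives (d) and proves Theorem~\ref{thm:plane}. \qed

\end{document}
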